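# How Much Can Weighted Averages Speed Up the Sphere Method for LP?

Claude

*Autonomous unpublished manuscript*

**Abstract**

*Murty's sphere method for LP (linear programming) alternates between a descent step and a move to the center of a largest inscribed ball centered on the current objective plane. Murty proposed descending along weighted averages of the differences of earlier centers, and left the choice of weights to experiment. We bound what any choice of nonnegative weights can achieve, and show that the bound is nearly attained.*

*We assume exact centering and a bounded feasible region in $R^n$, with any number of constraints. Let $\kappa$ be the ratio of its diameter to the radius of the first ball, and count the iterations needed to halve the optimality gap.* **(a):** *Murty's two-direction rule needs $\Theta(\kappa)$ iterations in the worst case, already for $n=3$.* **(b):** *For large $n$ and $\kappa\ge n^3$, there is an LP on which every choice of nonnegative weights needs at least $\kappa^{1-5\ln n/\sqrt n}/(12n^3)$ iterations.* **(c):** *For large $n$, choosing the best weights in each iteration, which is itself an LP, needs $O(\kappa^{1-1/(\sqrt n\ln^9n)}\ln^2(n\kappa))$ iterations. Thus the best weights lower the exponent of $\kappa$ in every fixed dimension, and the amount by which they lower it is $n^{-1/2+o(1)}$.*

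**Key words:** Linear programming (LP), sphere method, path of centers, zigzagging, weighted averages of descent directions, lower bounds

## 1. Brief History of the Sphere Method and Its Descent Directions

The sphere method was introduced by Murty [8]. Its first stage repeats two steps. The centering step moves within the current objective plane to a point as far as possible from the boundary. The descent step then moves along a line until it nearly meets the boundary.

It is claimed in [8] that with exact centering $O(m)$ iterations suffice, where $m$ is the number of constraints. The later paper [9] reports that Mirzaian found an error in the proof, and offers another argument. Our bounds do not involve $m$, and they neither use nor test that claim.

Our subject is the choice of direction. The basic rule in [8] takes the better of the negative gradient and the difference of the last two centers. Section 7.2 of [8] observes that all differences of earlier centers are descent directions, and suggests that a weighted average of them may do better. Further descent steps were developed by Murty and Oskoorouchi [10]. We know of no earlier analysis of how much the weighted averages can gain.

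A natural benchmark is in Section 13 of [8]: the objective plane can always advance by the radius of the current ball. This gives an iteration count proportional to the ratio of diameter to radius. In smooth convex minimization, combining past steps replaces the condition number by its square root [11], so one might hope for the same gain here. We show that for large $n$ no choice of weights gives it, although a smaller power is always saved.

Classical lower bounds for methods that combine past directions let the dimension grow with the number of iterations [11]. See [5] for a recent example, and [12] for the effect of dimension on a different method based on balls. Here the dimension may stay fixed while the number of iterations tends to infinity.

Throughout, $A_{i.}$ is the $i$-th row of $A$, $\|\cdot\|$ is the Euclidean norm, and $\mathbf 1[\cdot]$ is the indicator of a statement. Constants in $O(\cdot)$ are absolute. "Large $n$" means $n\ge n_0$ for an absolute constant $n_0$.

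## 2. The Method, and the Measure of Its Speed

Consider the LP

$$\text{minimize } cx\quad\text{subject to } Ax\ge b,\tag{1}$$

where $x\in R^n$ and $\|c\|=\|A_{i.}\|=1$. We assume that its feasible region $K$ is bounded and has an interior. Put

$$r(x)=\min_i(A_{i.}x-b_i),\qquad K_\epsilon=\{x:r(x)\ge\epsilon\}.$$

A *center* is a point of $K$ that maximizes $r$ on its own objective plane. A run starts at a center $x^0$ with radius $\delta_0=r(x^0)>0$, and uses a tolerance $0\le\epsilon\le\delta_0/4$.

**Iteration $j$** $(j=0,1,\dots)$

**Step 1: Descent.** Let $\mathcal C_j$ be the cone of nonnegative combinations of $-c^T$ and the vectors $x^q-x^p$, $0\le p<q\le j$. Choose a nonzero direction in $\mathcal C_j$. Move from $x^j$ along it as far as possible within $K_\epsilon$.

**Step 2: Centering.** Let $x^{j+1}$ be any center on the objective plane just reached.

The *two-direction rule* takes the better of $-c^T$ and, when $j\ge1$, $x^j-x^{j-1}$. The *best-weights rule* takes a direction in $\mathcal C_j$ giving the largest decrease of $cx$.

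The *halving time* is the least $j$ for which the optimality gap at $x^j$ is at most half of that at $x^0$. The run has *ratio at most $\kappa$* if $\operatorname{diam}K\le\kappa\delta_0$. Necessarily $\kappa\ge2$.

**Theorem 1** *If $j$ is less than the halving time, then $K_\epsilon$ contains the ball of radius $\delta_0/4$ about $x^j$. Under either rule, a run with ratio at most $\kappa$ has halving time at most $2\kappa+1$.*

**Proof:** The function $r$ is concave. So it is at least $\delta_0/2$ on the first half of the segment from $x^0$ to an optimum, and hence $r(x^j)\ge\delta_0/2$. Since $r$ is 1-Lipschitz, the first claim follows. A step along $-c^T$ therefore gains at least $\delta_0/4$, while half the initial gap is at most $\kappa\delta_0/2$. ■

Theorem 3 shows that this order is exact for the two-direction rule. Our main results are Theorems 6 and 14. Let $T_n(\kappa)$ be the largest halving time of the best-weights rule over all runs in $R^n$ with ratio at most $\kappa$. For large $n$ and $\kappa\ge n^3$, these theorems give

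$$\frac{1}{12n^3}\,\kappa^{1-\frac{5\ln n}{\sqrt n}}\ \le\ T_n(\kappa)\ \le\ O\Big(\kappa^{1-\frac1{\sqrt n\ln^9n}}\ln^2(n\kappa)\Big).\tag{2}$$

The lower bound holds for every choice of directions in Step 1, even one planned with full knowledge of the LP.

## 3. Polytopes With a Prescribed Path of Centers

In this section and the next, $n\ge3$, $x=(s,w,z)\in R\times R^{n-2}\times R$, and $cx=-s$. For a polytope $P$, let $P_\epsilon$ be the set of its points at distance at least $\epsilon$ from its boundary.

**Theorem 2** *Let $w(s)$, $0\le s\le N$, be continuous and affine between consecutive integers. Let $P\subset R^{n-1}$ be a polytope containing the unit ball about each point $(i,w(i))$, $i=0,\dots,N$. Then there is a polytope $K\subset P\times[-2,2]$, defined by the constraints of $P$ and $O(nN)$ others, such that:*

*(a) For $0\le s\le N$, the unique center on the plane $cx=-s$ is $(s,w(s),0)$. Its radius is $1$ at $s=0$.*

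*(b) For $0\le\epsilon\le1/4$, we have $(s,w,0)\in K_\epsilon$ iff $(s,w)\in P_\epsilon$.*

**Proof:** Let $q(s)$ interpolate $s^2$ linearly between integers. Let $w^i,q^i$ be the affine functions agreeing with $w,q$ on $[i,i+1]$. For $0\le i<N$ and each signed coordinate vector $e$ of $R^{n-2}$, define

$$f_{i,e}(s,w)=\langle e,w-w^i(s)\rangle+Mq^i(s).$$

Take $M>0$ so large that every function $Mq(s)-\langle e,w(s)\rangle$ is convex on $[0,N]$. Then, for $s$ in this interval,

$$\max_{i,e}f_{i,e}(s,w)=\|w-w(s)\|_\infty+Mq(s).$$

Choose $\eta>0$ so that each of these functions $f$ satisfies $\eta\|\nabla f\|\le1/2$, and $\eta|f|\le1/2$ on $P$. Add to the constraints of $P$ the constraints

$$1-\eta f(s,w)\pm z\sqrt{1-\eta^2\|\nabla f\|^2}\ \ge0.$$

They have unit normals and force $|z|\le2$. On $P\times\{0\}$ their slacks are at least $1/2$, which gives (b). For $0\le s\le N$,

$$r(s,w,z)\le1-\eta Mq(s)-\eta\|w-w(s)\|_\infty-|z|/2.$$

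Equality holds at $(s,w(s),0)$, where the constraints of $P$ have slack at least $1$. This gives (a). ■

Our runs on these polytopes start at $s=0$. So $\delta_0=1$, and the gap is not halved until $s\ge N/2$.

### 3.1. *Zigzagging*

**Theorem 3** *For every $\kappa\ge30$ and $0\le\epsilon\le1/4$, there is a run of the two-direction rule in $R^3$ with $\delta_0=1$, tolerance $\epsilon$, ratio at most $\kappa$, and halving time at least $\kappa/16-1$.*

**Proof:** Put $N=\lfloor\kappa/2\rfloor-7\ge8$. Let $w(s)-s$ equal $(-1)^k$ at $s=4k$ and be affine between these points. Apply Theorem 2 with

$$P=\{(s,w):-1\le s\le N+1,\ |w-s|\le3+\sqrt2\,\epsilon\}.$$

Then $\operatorname{diam}K\le2N+14\le\kappa$, and the long sides of $P_\epsilon$ are $w-s=\pm3$.

Suppose $x^j$ has $s=4j$ for all $j\le k$, with $4k<N/2$. Along $-c^T$, the quantity $w-s$ falls at unit rate. So this direction gains $4$ if $k$ is even, and $2$ if $k$ is odd.

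For $k\ge1$, along $x^k-x^{k-1}$ the quantity $w-s$ changes by $2(-1)^k$ for every four units of $s$. So this direction gains exactly $4$. Hence $x^{k+1}$ has $s=4(k+1)$, and the halving time is at least $N/8$. ■

In this example $x^2-x^0$ points straight along the strip, so one weighted average removes the difficulty. We now construct a path on which all weighted averages are blocked.

## 4. A Lower Bound for Every Choice of Weights

At each point of the path we need a nearby wall. Every past direction must lead toward it, and the entire future path must stay behind it.

We first build a finite pattern. It compares integers through short fingerprints of their binary prefixes, an idea familiar from communication complexity [7].

**Theorem 4** *Let $\ell\ge1$ and $W=4\ell+3$. For integers $0\le p,q<2^\ell$ there are vectors $\xi(p),\zeta(q)\in[-4,4]^{\ell W}$ such that $F(p,q)=\langle\xi(p),\zeta(q)\rangle$ satisfies $|F|\le4\ell$ and*

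$$F(p,p)=0,\qquad F(p,q)\ge2\quad(q<p),\qquad\sum_{q=p+1}^kF(p,q)\le-(k-p)\quad(p<k<2^\ell).$$

**Proof:** With congruences taken modulo $W$, define

$$F(p,q)=-2+2\cdot\mathbf 1[q\equiv p]+4\sum_{l=0}^{\ell-1}\mathbf 1\big[\lfloor q/2^l\rfloor\equiv\lfloor p/2^l\rfloor-1\big].$$

Let $\zeta(q)$ list the indicator vectors of the $\ell$ residues $\lfloor q/2^l\rfloor\bmod W$. Then $F(p,q)$ is linear in $\zeta(q)$ with coefficients in $[-4,4]$, the first two terms being absorbed at $l=0$. Clearly $|F|\le4\ell$ and $F(p,p)=0$.

If $q<p$ and $l$ is the highest bit where they differ, then $\lfloor q/2^l\rfloor=\lfloor p/2^l\rfloor-1$. So $F(p,q)\ge2$.

Now let $q$ range over $(p,k]$. At most a fraction $1/W$ of these $q$ satisfy $q\equiv p$. The $l$-th indicator in the sum equals $1$ on runs of length at most $2^l$. Each run is immediately preceded, within $(p,k]$, by at least $(W-2)2^l$ zeros. So this indicator has average at most $1/(W-1)$. The average of $F(p,q)$ is therefore at most $-2+(2+4\ell)/(W-1)=-1$. ■

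Next we repeat the pattern at arbitrarily many scales in the same coordinates, as in Assouad's embedding [3]. Two extra coordinates cancel the interference between scales. This correction was suggested by multiscale constructions of vertical curves in the Heisenberg group [2].

**Theorem 5** *Let $n\ge\ell(4\ell+3)+4$, $N\ge1$, and $\sigma=2\log_2(100\ell)/\ell$. There are vectors $a_j,v_j\in R^{n-2}$, $1\le j\le N$, with $\|a_j\|\le1$, $\|v_j\|\le25n(100\ell)^2N^\sigma$, and*

$$\langle a_j,v_j\rangle=0,\qquad\langle a_j,v_i\rangle\ge0\quad(i<j),\qquad\sum_{i=j+1}^k\langle a_j,v_i\rangle\le-(k-j)\quad(k>j).\tag{3}$$

**Proof:** Let $N$ have $T$ digits in base $2^\ell$. Write the digits of $i$ as $i_0,\dots,i_{T-1}$, most significant first. Put $\mu=1/(100\ell)$ and

$$G(j,i)=\sum_{l,l'=0}^{T-1}\mu^{l+l'}\Big(F(j_l,i_{l'})-\mathbf 1[l<l']F(i_l,i_{l'})-\mathbf 1[l>l']F(j_l,j_{l'})\Big).$$

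The first terms sum to $\langle\sum_l\mu^l\xi(j_l),\sum_l\mu^l\zeta(i_l)\rangle$. The second terms depend only on $i$, and the third only on $j$. Each of these two sums has absolute value at most $1$, since $(1-\mu)^{-2}-1\le3\mu$. Hence $G(j,i)=\langle a'_j,v'_i\rangle$ for vectors in $[-5,5]^{n-2}$.

We have $G(j,j)=0$. If $i$ and $j$ first differ at digit $t$, every summand with $\min(l,l')<t$ vanishes. The summand with $l=l'=t$ is $\mu^{2t}F(j_t,i_t)$. Therefore

$$|G(j,i)-\mu^{2t}F(j_t,i_t)|\le8\ell\cdot3\mu\cdot\mu^{2t}\le\mu^{2t}/4.$$

In particular $G(j,i)>0$ for $i<j$.

Group the indices $i\in(j,k]$ by $t$. A group consists of equally long runs on which $i_t=j_t+1,j_t+2,\dots$, the last run possibly cut short. By Theorem 4, the partial sums of $F(j_t,i_t)+1$ are nonpositive at the ends of complete runs. They are affine along each run, so they are always nonpositive. Thus the average of $G(j,i)$ over a group is at most $-\frac34\mu^{2t}\le-\mu^{2T}$.

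Take $a_j=a'_j/(5\sqrt n)$ and $v_i=5\sqrt n\,\mu^{-2T}v'_i$. The norm bound follows from $2^{\ell(T-1)}\le N$. ■

**Theorem 6** *For large $n$ and every $\kappa\ge n^3$, there is an LP in $R^n$ with $O(n\kappa)$ constraints, and a starting center with ratio at most $\kappa$, such that every choice of directions from the cones $\mathcal C_j$ has halving time at least*

$$\kappa^{1-5\ln n/\sqrt n}/(12n^3).$$

**Proof:** Take $\ell=\lfloor\sqrt n/3\rfloor$. For large $n$, Theorem 5 applies and $\sigma\le5\ln n/\sqrt n$. Put

$$N=\big\lfloor(\kappa/n^3)^{1/(1+\sigma)}\big\rfloor\ge\kappa^{1-\sigma}/(2n^3).$$

Let $w(k)=v_1+\dots+v_k$, with $w(0)=0$, and interpolate linearly. Define $P$ by $-1\le s\le N+1$, by $\|w\|_\infty\le1+N\max_i\|v_i\|$, and by the walls

$$\langle a_j,w-w(j)\rangle+s-j\le2,\qquad j=1,\dots,N.\tag{4}$$

By (3), the left side of (4) is nonpositive at every point $(k,w(k))$. Its gradient has norm at most $\sqrt2$. So Theorem 2 applies. The resulting $K$ has diameter $O(n^{5/2}N^{1+\sigma})$, which is at most $\kappa$ for large $n$.

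Suppose the current center has $j-1\le s<j$ and $s<N/2$. It and all earlier centers lie on the prescribed path. So every allowed direction is a nonnegative combination of $(1,0,0)$ and the vectors $(1,v_i,0)$ with $i\le j$.

By (3), the function $\langle a_j,w-w(j)\rangle$ is zero at the current center and does not decrease along any such direction. Hence wall $j$ stops the move at a value of $s$ no greater than $j+2$. Each iteration gains at most $3$, and the halving time is at least $N/6$. ■

## 5. From Long Runs to Chains

We now show that no example can improve the order $n^{-1/2}$ in Theorem 6 by more than logarithmic factors. The first step is to extract walls like (4) from any long run of the best-weights rule.

**Definition:** A *chain* of length $N$ and width $H$ in $R^n$ consists of vectors $a_1,\dots,a_N$ and $d_1,\dots,d_N$ such that

- **(C1)** $\|a_j\|\le1$, and $\|d_i+\dots+d_k\|\le H$ for $i\le k$;
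- **(C2)** $\langle a_j,d_i\rangle\ge1$ for $i\le j$;
- **(C3)** $\langle a_j,d_{j+1}+\dots+d_k\rangle\le0$ for $k>j$.

By (C1) and (C2), $N\le H$.

**Theorem 7** *If a run of the best-weights rule in $R^n$ has ratio at most $\kappa$ and halving time $M$, there is a chain in $R^n$ of width $5\kappa$ whose length $N\ge0$ satisfies $M\le4(N+1)\log_2(8\kappa)$.*

**Proof:** Put $\rho=\delta_0/4$. For $j<M$, the gain in iteration $j$ is

$$h_j=\max\{-cd:\ d\in\mathcal C_j,\ A(x^j+d)\ge b+\epsilon e\},$$

where $e$ is the vector of ones. By Theorem 1, $\rho\le h_j\le4\kappa\rho$.

LP duality gives a row vector $\pi\ge0$ with $\pi(Ax^j-b-\epsilon e)=h_j$ and $-\pi Ad\ge-cd$ on $\mathcal C_j$. So $y_j=-(\pi A)^T$ satisfies

$$\langle y_j,d\rangle\ge-cd\quad(d\in\mathcal C_j),\qquad\langle y_j,x-x^j\rangle\le h_j\quad(x\in K_\epsilon).\tag{5}$$

The ball in Theorem 1 gives $\|y_j\|\le h_j/\rho$.

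For some $h\ge\rho$, at least $M/\log_2(8\kappa)$ indices $j<M$ have $h\le h_j<2h$. Starting with the first, keep every fourth one, and call these $j_0<\dots<j_N$. Between consecutive kept indices the objective falls by at least $4h$. Define

$$d_i=\frac5{4\rho}\big(x^{j_i}-x^{j_{i-1}}\big),\qquad a_i=\frac\rho{5h}\big(2y_{j_i}+c^T\big).$$

Since $\|2y_{j_i}+c^T\|\le5h/\rho$, (C1) holds with $H=5\kappa$. The first inequality in (5) gives (C2). The second gives, for $k>i$,

$$\langle2y_{j_i}+c^T,\ x^{j_k}-x^{j_i}\rangle\le2h_{j_i}-4h\le0,$$

which is (C3). ■

## 6. Convergence Proofs

The matrix $(\langle a_j,d_i\rangle)$ of a chain resembles a low-rank approximation of a triangular matrix, a subject studied in [1]. Here, however, entries may differ greatly in size, and for $i>j$ only their partial sums are controlled.

The plan is to measure the average of $\langle a_j,d_i\rangle$ over a window just before $j$. We show that it typically falls by a constant factor after about $\sqrt n$ halvings of the window. To do so, we add noise to $a_j$ so that it reveals little about $j$, while its inner products with the relevant averages of the $d_i$ can still be estimated. If the window averages did not fall, these estimates would reveal too much about $j$.

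### 6.1. *Notation*

Fix a large $n$ and a chain whose length $N$ is a power of two. The letters $u,u_0,U$ denote powers of two that are at least $1$. A *$u$-block* is a set $\{ku+1,\dots,(k+1)u\}$ with $k\ge0$, and $J(j,u)$ is the $u$-block containing $j$. For a block $J\subseteq\{1,\dots,N\}$, let $v(J)$ be the average of the $d_i$ with $i\in J$. Define

$$q_j(u)=\frac1u\sum_{i\in J(j,u),\ i\le j}d_i,\qquad z_j(u)=\sum_{t\ge0}2^{-t}q_j(2^tu),$$

$$p_j(u)=\langle a_j,q_j(u)\rangle,\qquad g_j(u)=\langle a_j,z_j(u)\rangle,\qquad\Psi(u)=\frac1N\sum_{j=1}^N\ln g_j(u).$$

By (C2), $up_j(u)$ is nondecreasing in $u$, and is at least the position of $j$ in its $u$-block. Hence

$$1/u\le g_j(u)=p_j(u)+\tfrac12g_j(2u)\le3g_j(2u).\tag{6}$$

Using $u!\ge(u/e)^u$ on the left and (C1) on the right, we also get

$$-1\le\Psi(u)\le\ln(2H/u)\qquad(u\le N).\tag{7}$$

Put $\Lambda=\ln n$ and $L=\lceil\sqrt n\,\Lambda^8\rceil$. Let $B$ and $R$ be the least powers of two with $B\ge\Lambda^4$ and $R\ge n^2$. Define $S$ by $2^S=RB^{L+1}$, so that $L\le S=O(\sqrt n\,\Lambda^8\ln\Lambda)$.

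In Theorems 8 to 12 we fix $U$ with

$$2^S\le U\le N/\ln(nH),\tag{8}$$

and write $\hat a_j=a_j/g_j(U)$ and $\hat p_j(u)=p_j(u)/g_j(U)$.

We write KL for relative entropy and MI for mutual information, with natural logarithms. Besides $\mathrm{KL}\ge0$ and the chain rule, we use these standard facts (see [4]).

- **(F1)** A probability vector $(\rho_1,\dots,\rho_B)$ has relative entropy at most $\frac1B\sum_k(B\rho_k-1)^2$ with respect to the uniform one.
- **(F2)** For every law $\nu$, $\mathrm{MI}(Y;j)\le E\,\mathrm{KL}(\mathrm{law}(Y\mid j)\,\|\,\nu)$.
- **(F3)** Appending a discrete variable to $Y$ raises $\mathrm{MI}(Y;j)$ by at most its entropy. A nonnegative integer variable of mean $\mu$ has entropy at most $1+\ln(1+\mu)$.
- **(F4)** For laws $P,Q$ and an event $\mathcal E$, $P(\mathcal E)\le\mathrm{KL}(P\|Q)+2Q(\mathcal E)$. This follows from $E_Pf\le\mathrm{KL}(P\|Q)+\ln E_Qe^f$, with $f$ the indicator of $\mathcal E$.

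### 6.2. *The Noise*

The integrals in the next proof are damped versions of the characteristic function of a cone, whose role in interior point methods is explained in [6].

**Theorem 8** *Let $u_0\le U/R$. To each $u_0$-block $J\subseteq\{1,\dots,N\}$ one can attach probability densities $\pi_J,\nu_J$ on $R^n$ and a number $\Delta_J\ge0$, such that $\pi_J$ has a finite mean $\bar y_J$ and:*

*(a) $\langle y,d_i\rangle\ge0$ whenever $\pi_J(y)>0$ and $i\in J$.*

*(b) $\nu_J(y+\lambda\hat a_j)\ge e^{-2\lambda-\Delta_J}\pi_J(y)$ for all $y$, all $j\in J$, and all $\lambda\ge0$.*

*(c) For a uniformly random $J$, $E\Delta_J\le6/n$ and $E\langle\bar y_J,v(J)\rangle\le5n$.*

**Proof:** Let $\tau(i,j)$ be the least $t\ge0$ for which $i$ and $j$ share a $2^tU$-block. Then

$$z_j(U)=\frac4{3U}\sum_{i\le j}4^{-\tau(i,j)}d_i.\tag{9}$$

Let $\Gamma_k=\{y:\langle y,d_i\rangle\ge0\text{ for all }i\le k\}$. For $J=\{k+1,\dots,k+u_0\}$, put

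$$z_J^+=z_{k+u_0}(U),\qquad z_J^-=z_J^+-\frac{4u_0}{3U}v(J).$$

For every $j\in J$, the vector $z_J^-$ is the part of (9) with $i\le k$. Define

$$f_J^+(y)=e^{-\|y\|/N-\langle y,z_J^+\rangle}\mathbf 1[y\in\Gamma_{k+u_0}],\qquad f_J^-(y)=e^{-\|y\|/N-\langle y,z_J^-\rangle}\mathbf 1[y\in\Gamma_k].$$

Their integrals $Z_J^\pm$ are finite, because $f_J^+\le f_J^-\le e^{-\|y\|/N}$. They are positive, because $a_N$ is interior to every $\Gamma_k$. Set

$$\pi_J=f_J^+/Z_J^+,\qquad\nu_J=f_J^-/Z_J^-,\qquad\Delta_J=\ln(Z_J^-/Z_J^+).$$

Part (a) is immediate. For $j\in J$ we have $\hat a_j\in\Gamma_k$ and $\langle\hat a_j,z_J^-\rangle\le1$ by (C2), and $\|\hat a_j\|\le N$ by (6). So $f_J^-(y+\lambda\hat a_j)\ge e^{-2\lambda}f_J^+(y)$, which is (b).

For (c), let a block $J$ end at $k'$, let $J'$ be the next block, and put $\tau=\tau(k',k'+1)$. Since $\tau(i,k'+1)\le\tau(i,k')+\tau$, formula (9) gives $f_{J'}^-(y)\le f_J^+(4^{-\tau}y)$. Hence $Z_{J'}^-\le4^{\tau n}Z_J^+$. Also $\tau>t$ only if $2^tU$ divides $k'$. So the sum of $\tau$ over all boundaries is at most $2N/U$, and

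$$\sum_J\Delta_J\le\frac{3nN}U+\ln\frac{Z^-_{\rm first}}{Z^+_{\rm last}}.$$

Let $\omega$ be the volume of the unit ball. Then $Z^-_{\rm first}=n!N^n\omega$. The ball of radius $H^{-2}$ about $a_N/H$ lies in $\Gamma_N$. On it $\|y\|\le2/H$, and since $\|z_{\rm last}^+\|\le2H$, we have $f^+_{\rm last}\ge e^{-6}$ there. The logarithm above is therefore at most $n\ln n+3n\ln H+6\le3n\ln(nH)$.

By (8), $\sum_J\Delta_J\le6nN/U$. Thus $E\Delta_J\le6nu_0/U\le6/n$. Finally,

$$0\le\mathrm{KL}(\pi_J\|\nu_J)=\Delta_J-\frac{4u_0}{3U}\langle\bar y_J,v(J)\rangle,$$

and averaging over $J$ completes (c). ■

Call an index $j$ *tame* if $\hat p_j(u)\le n^3$ for all $u\le U$.

**Theorem 9** *All but a fraction $O(1/n)$ of the indices are tame.*

**Proof:** Take $u_0=U/R$. For $u_0\le u\le U$ we always have $\hat p_j(u)\le U/u\le n^3$.

Let $u<u_0$ and $J=J(j,u_0)$. By Theorem 8(c), we may assume $\Delta_J\le1/100$, after discarding a fraction $O(1/n)$ of the indices. Put $q=q_j(u)$ and

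$$\mathcal E=\{y:\langle y,q\rangle>10\langle\bar y_J,q\rangle\}.$$

By Theorem 8(a) and Markov's inequality, $\pi_J(\mathcal E)\le0.1$. Part (b) with $\lambda=0$, applied to the complement of $\mathcal E$, gives $\nu_J(\mathcal E)\le0.11$.

If $\langle\hat a_j,q\rangle>20\langle\bar y_J,q\rangle$, then translation by $\hat a_j/2$ carries the support of $\pi_J$ into $\mathcal E$. Part (b) would give $\nu_J(\mathcal E)\ge e^{-1.01}$, a contradiction. Hence

$$\hat p_j(u)\le20\langle\bar y_J,q\rangle\le20\langle\bar y_J,v(J(j,u))\rangle.$$

For uniform $j$ and $u=u_0,u_0/2,\dots,1$, the last expression is a nonnegative martingale of mean at most $100n$. By Doob's maximal inequality, it exceeds $n^3$ at some $u$ with probability at most $100/n^2$. ■

### 6.3. *Locating an Index*

For $2u\le U$, call $j$ *marked at $u$* if it is tame and

$$\hat p_j(2u)\ge\tfrac18,\qquad\hat p_j(u)\le\tfrac32\hat p_j(2u).$$

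The *children* of a $Bu$-block $J$ are the $u$-blocks $J^1,\dots,J^B$ it contains, in order. The *profile* of $j\in J$ is the vector $\phi(j)\in R^B$ with entries $\phi_k(j)=\langle\hat a_j,v(J^k)\rangle$.

**Theorem 10** *Let $J$ be a $Bu$-block in $\{1,\dots,N\}$ with $Bu\le U$, and let $\psi\in R^B$. Only $O(\Lambda)$ children of $J$ contain an index $j$ that is marked at $u$ and satisfies $\|\phi(j)-\psi\|_1\le1/200$.*

**Proof:** Let $j\in J^k$ be marked. If $J^k$ were the first half of its $2u$-block, we would have $\hat p_j(u)=2\hat p_j(2u)$. So it is the second half, and

$$\phi_{k-1}(j)=2\hat p_j(2u)-\hat p_j(u)\ge\tfrac12\hat p_j(2u)\ge\tfrac13\hat p_j(u).$$

Together with tameness and (C3), this gives

$$\tfrac1{16}\le\phi_{k-1}(j)\le2n^3,\qquad\sum_{i=k}^{k'}\phi_i(j)\le\hat p_j(u)\le3\phi_{k-1}(j)\quad(k'\ge k).\tag{10}$$

Let $k_1<\dots<k_r$ number the children in question. Choose a qualifying index in each, and let $\chi$ be the profile of the last one. Every chosen profile is within $1/100$ of $\chi$ in the 1-norm. By (C2), $\chi_k\ge0$ for $k<k_r$.

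Put $t_i=\chi_{k_i-1}$. By (10), $1/20\le t_i\le3n^3$, and for $i<r$,

$$t_{i+1}+\dots+t_r\le\sum_{k=k_i}^{k_r-1}\chi_k\le3t_i+\tfrac4{100}\le4t_i.$$

So each tail sum $t_i+\dots+t_r$ is at least $5/4$ times the next. The first is at most $15n^3$, and the last is at least $1/20$. Hence $r=O(\Lambda)$. ■

**Theorem 11** *Let $B^L\le u_0\le U/R$. For a uniformly random index $j$,*

$$\frac1L\sum_{l=1}^L\Pr\big(j\text{ is marked at }u_0B^{-l}\big)=O(\Lambda^{-3}).$$

**Proof:** Put $\beta=\Lambda^{-3/2}$ and $\lambda=L\beta^2$.

**Step 1: Generating $j$ together with the noise.** Choose a uniform $u_0$-block $J_0$, and draw $X$ from $\pi_{J_0}$. We choose blocks $J_0\supset J_1\supset\dots\supset J_L$ as follows.

Given $J_{l-1}=J$, put $e_k=v(J^k)-v(J)$, so that $\sum_ke_k=0$. Let $m(J^k)$ be a median of $\langle X,e_k\rangle$ conditional on $J_{l-1}=J$. Put

$$\sigma_k=\operatorname{sign}\big(\langle X,e_k\rangle-m(J^k)\big),\qquad\bar\sigma=\frac1B\sum_k\sigma_k.$$

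Given $X$ and $J$, choose $J_l=J^k$ with probability

$$\frac{1-\beta(\sigma_k-\bar\sigma)}B.\tag{11}$$

Finally, choose $j$ uniformly in $J_L$.

The conditional law of $X$ given $J$ has a density, so $E[\sigma_k\mid J]=0$. (If $e_k=0$, then $\sigma_k=0$.) After averaging over $X$, all children are therefore equally likely. Hence $j$ is uniform on $\{1,\dots,N\}$.

Let $\eta_l=E\,\frac1B\sum_k|\langle X,e_k\rangle-m(J^k)|$ be the mean deviation at stage $l$. Using (11), $\sum_ke_k=0$, and $E[\sigma_k\mid J]=0$, we get

$$E\langle X,v(J_l)-v(J_{l-1})\rangle=-\beta\,E\,\frac1B\sum_k\sigma_k\langle X,e_k\rangle=-\beta\eta_l.$$

By Theorem 8, $\langle X,v(J_l)\rangle$ is nonnegative and its initial mean is at most $5n$. Thus

$$E\langle X,v(J_l)\rangle\le5n,\qquad\sum_{l=1}^L\eta_l\le5n/\beta.\tag{12}$$

**Step 2: A message that reveals little.** By (F1), $\mathrm{MI}(X;J_l\mid J_{l-1})\le\beta^2$. The chain rule gives $\mathrm{MI}(X;j\mid J_0)\le\lambda$.

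Put $Y=X+\lambda\hat a_j$, and let $f_j$ be the density of $X$ given $j$. By (F2) and Theorem 8,

$$\mathrm{MI}(Y;j\mid J_0)\le E\ln\frac{f_j(X)}{\nu_{J_0}(X+\lambda\hat a_j)}\le E\ln\frac{f_j(X)}{\pi_{J_0}(X)}+2\lambda+\frac6n\le3\lambda+\frac6n.$$

The message $\Omega$ consists of $Y$ and the integers $V_l=\lfloor\langle X,v(J_l)\rangle\rfloor$ for $l=0,B,2B,\dots$ below $L$. By (12) and (F3), each $V_l$ has entropy $O(\Lambda)$. Therefore

$$\sum_{l=1}^L\mathrm{MI}(\Omega;J_l\mid J_{l-1})\le\mathrm{MI}(\Omega;j\mid J_0)=O(\lambda+L\Lambda/B)=O(L\Lambda^{-3}).\tag{13}$$

**Step 3: Estimating the profile.** Fix $l$, write $J=J_{l-1}$, and let $l'$ be the largest multiple of $B$ not exceeding $l-1$. From $\Omega$ and $J$ alone we can compute

$$\psi_k=\frac1\lambda\Big(\langle Y,v(J^k)\rangle-V_{l'}-\sum_{t=l'+1}^{l-1}m(J_t)-m(J^k)\Big).$$

The error $\lambda(\psi_k-\phi_k(j))$ equals

$$\big(\langle X,v(J_{l'})\rangle-V_{l'}\big)+\sum_{t=l'+1}^{l-1}\big(\langle X,v(J_t)-v(J_{t-1})\rangle-m(J_t)\big)+\big(\langle X,e_k\rangle-m(J^k)\big).$$

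The probabilities (11) are at most $2/B$, so term $t$ of the sum has mean absolute value at most $2\eta_t$. Hence

$$E\|\psi-\phi(j)\|_1\le\frac B\lambda\Big(1+2\sum_{t=l'+1}^l\eta_t\Big).$$

Each $\eta_t$ occurs for at most $B$ values of $l$. By (12), the average of this bound over $l$ is at most

$$\frac B\lambda+\frac{10B^2n}{\beta^3L^2}=O(\Lambda^{-3}).\tag{14}$$

The ratio $n/L^2$ in (14) is the source of the square root in (2).

**Step 4: Comparing the two estimates.** Let $\mathcal L_l$ be the list of children given by Theorem 10 for this $\psi$. It depends only on $\Omega$ and $J_{l-1}$. If $j$ is marked at $u_0B^{-l}$, then either $J_l\in\mathcal L_l$ or $\|\psi-\phi(j)\|_1>1/200$.

By (14) and Markov's inequality, the second event has probability $O(\Lambda^{-3})$ on average over $l$.

For the first event, apply (F4), comparing with the law in which $J_l$ is a uniform child independent of $\Omega$ given $J_{l-1}$. This gives

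$$\Pr(J_l\in\mathcal L_l)\le\mathrm{MI}(\Omega;J_l\mid J_{l-1})+O(\Lambda/B).$$

By (13), its average over $l$ is also $O(\Lambda^{-3})$. ■

### 6.4. *The Iteration Bound*

**Theorem 12** *For every $U$ satisfying (8), there is $t\in\{1,\dots,S\}$ with $\Psi(2^{-t}U)\le\Psi(U)-1/2$.*

**Proof:** Apply Theorem 11 with $u_0=2^{-i}U/R$ for $0\le i<\log_2B$. These applications cover all but $O(\Lambda)$ of the lengths $2^{-t}U$, $1\le t\le S$. So a uniform $j$ is marked at $O(S\Lambda^{-3})$ of these lengths in expectation.

For a given $j$, write $P_t=\hat p_j(2^{-t}U)$ and $G_t=g_j(2^{-t}U)/g_j(U)$. By (6),

$$G_0=1,\qquad G_t=P_t+G_{t-1}/2,\qquad G_t\le3^S.$$

Suppose $j$ is tame. Then $G_t\le2n^3$. Put $t_0=\lceil10\Lambda\rceil$, and suppose that $G_t>1/2$ for some $t$ with $t_0\le t\le S-t_0$. Since

$$G_t\le\sum_{i=0}^{t_0-1}2^{-i}P_{t-i}+2^{-t_0}\cdot2n^3,$$

some $t'\in(t-t_0,t]$ has $P_{t'}\ge1/8$. If $j$ were marked at none of the next $t_0$ lengths, we would get $P_{t'+t_0}\ge(3/2)^{t_0}/8>n^3$. This contradicts tameness.

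So for tame $j$, every $t$ with $G_t>1/2$ is within $t_0$ of a mark or of an end of the range. Such pairs $(j,t)$ form a fraction $O(\Lambda^{-2})$ of all pairs. Averaging $\ln G_t$ over all pairs, and using Theorem 9 for the indices that are not tame, we obtain

$$\frac1S\sum_{t=1}^S\big(\Psi(2^{-t}U)-\Psi(U)\big)\le-\big(1-O(\Lambda^{-2})\big)\ln2+O(\Lambda^{-2})\ln(2n^3)+O(S/n).$$

The right side tends to $-\ln2<-1/2$ as $n\to\infty$. ■

**Theorem 13** *For large $n$, every chain in $R^n$ of length $N\ge1$ and width $H$ satisfies*

$$N\le36H^{1-\theta}\ln(nH),\qquad\text{where }\theta=1/(\sqrt n\ln^9n).$$

**Proof:** Shorten the chain to length $N'$, the largest power of two not exceeding $N$. If $N'<\ln(nH)$, the claim holds. Otherwise, let $U_0$ be the largest power of two not exceeding $N'/\ln(nH)$. Then $N\le4U_0\ln(nH)$.

Starting from $U_0$, we can apply Theorem 12 at least $\lfloor(\log_2U_0)/S\rfloor$ times. By (7),

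$$-1\le\ln\frac{2H}{U_0}-\frac12\Big(\frac{\log_2U_0}S-1\Big).$$

Hence $U_0^{1+1/(2S)}\le9H$, and so $U_0\le9H^{1-1/(2S+1)}$. For large $n$ we have $2S+1\le\sqrt n\ln^9n$. ■

**Theorem 14** *For large $n$, every run of the best-weights rule in dimension at most $n$, with ratio at most $\kappa$, has halving time*

$$O\big(\kappa^{1-1/(\sqrt n\ln^9n)}\ln^2(n\kappa)\big).$$

**Proof:** A chain in a smaller dimension is also a chain in $R^n$. Combine Theorems 7 and 13. ■

## 7. Some Consequences, and the Scope of the Results

Theorems 6 and 14 prove (2). For fixed $n$, every limit point of $\ln T_n(\kappa)/\ln\kappa$ as $\kappa\to\infty$ is less than $1$. As $n$ grows, its distance from $1$ is $n^{-1/2+o(1)}$.

The same theorems locate the dimension at which weighted averages stop helping in the worst case. Let $\kappa\to\infty$.

**(i):** If $n\le(\ln\kappa)^{2-\gamma}$ for a fixed $0<\gamma<2$, the best weights improve on Theorem 1 by more than any power of $\ln\kappa$.

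**(ii):** If $n=\lceil\ln^2\kappa\rceil$, there is an LP on which every choice of weights needs at least $\kappa/(12n^8)$ iterations. So at most a power of $\ln\kappa$ can be saved.

These results count iterations with exact centering. Finding the best weights requires solving an LP, so Theorem 14 shows the sharpness of Theorem 6 but does not give a fast implementation. It concerns one halving of the gap, and the ratio of diameter to radius may grow in later halvings. The lower bound covers the weighted averages of Section 7.2 of [8], together with the negative gradient. It does not cover negative weights, or directions computed from the touching constraints.

We leave open the correct power of $\ln n$ in the exponents of (2), and whether inexpensive weights can achieve a saving of the same order.
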